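\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\spa}{\operatorname{span}}\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ls}{\operatorname{LS}}\newcommand{\pls}{\operatorname{PLS}}
\newcommand{\mA}{\mathcal{A}}\newcommand{\mB}{\mathcal{B}}\newcommand{\mC}{\mathcal{C}}
\newcommand{\mK}{\mathcal{K}}\newcommand{\mS}{\mathcal{S}}\newcommand{\mV}{\mathcal{V}}
\newcommand{\mW}{\mathcal{W}}\newcommand{\mZ}{\mathcal{Z}}
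\newcommand{\bS}{\bm{\Sigma}}\newcommand{\bs}{\bm{\sigma}}\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bbeta}{\bm{\beta}}\newcommand{\balpha}{\bm{\alpha}}\newcommand{\bet}{\bm{\eta}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\br}{\mathbf{r}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bzero}{\mathbf{0}}

\begin{document}

\title{Which linear reductions ignore irrelevant features?\\
A characterization of partial least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
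\maketitle

\begin{abstract}
Population partial least squares (PLS) is adaptive: its output does not depend on features that are irrelevant for the response. We ask which other linear reduction algorithms have this property. The only further requirement is coherence, meaning that deleting directions which were not selected leaves the selection unchanged. It is shown that every adaptive and coherent algorithm projects onto a span of ridge estimators with penalties in $[0,\infty]$, and that all such spans occur. No continuity, symmetry or optimization principle is assumed. PLS is the only algorithm in this class that is unaffected by white noise in the features. It is also extremal in the class, since it retains the most variance and shrinks the most. If an algorithm in the class is instead required to be free of units and coordinates, its first direction must be that of continuum regression with a fixed exponent between least squares and PLS, and only these two end points are continuous. Finally, with two or more components, PLS cannot be defined by maximizing any real-valued function of the reduced moments.
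\end{abstract}

\section{Introduction}\label{sec:intro}
A spectrum, a genome or a molecular trajectory is rarely recorded with a single response in mind. Much of its variation may therefore be unrelated to the quantity that one eventually wants to explain. \citet{FK23} model this situation through an orthogonal decomposition $\bx=\bx_y+\bx_{y^\bot}$ of the features. The irrelevant part $\bx_{y^\bot}$ is uncorrelated with the response $y$ and with the relevant part $\bx_y$, and its covariance is otherwise arbitrary. They prove that population Partial Least Squares (PLS) gives the same output on $(\bx,y)$ and on $(\bx_y,y)$, and call this property adaptivity. Principal Component Regression (PCR) is not adaptive. In a companion paper, \citet{FK25} make adaptivity part of the definition of an interpretable algorithm and examine standard methods one at a time.

This raises the converse question. Is PLS one of many unrelated ways to ignore irrelevant features, or does adaptivity dictate the form of an algorithm? Adaptivity alone says little, because any method becomes adaptive if it is run after computing $\bx_y$. However, PLS, PCR and every other method that keeps the best-scoring directions have a second property in common. If some unselected directions are removed from the data, the same directions are selected again. We call this coherence. It is the regression counterpart of the independence axiom in the bargaining theory of \citet{Nash50}. We determine the consequences of the two properties together.

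The closest earlier work concerns the continuum regression of \citet{SB90}, which passes from least squares through PLS to PCR by varying an exponent in a criterion. \citet{Su93} identified its first direction as a ridge direction. \citet{BS99} extended this to first directions that maximize a function of correlation and variance, with ridge penalties of either sign, and \citet{BS96} found that continuum regression can be discontinuous. \citet{Bj10} carried several properties of PLS over to a prescribed class of iterated methods. Objective functions for the successive PLS components are discussed by \citet{tBdJ98}, while \citet{Liu14} optimize all components jointly and thereby obtain a variant of PLS. \citet{CHS13} relate PLS to envelope models, and \citet{He25} gives conditions under which it predicts optimally. These works start from a criterion, a model or a given family of methods. We are not aware of a characterization of PLS, or of continuum regression, among all reduction algorithms.

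Our first contribution is a structure theorem for any number of components. The outputs of adaptive and coherent algorithms are exactly the nested spans of ridge estimators with nonnegative penalties (Theorem~\ref{thm:structure}), and methods that optimize all components jointly obey the same restriction (Theorem~\ref{thm:criteria}). The second contribution is a derivation of the Stone--Brooks criterion from invariance alone, without assuming that the algorithm optimizes anything (Theorem~\ref{thm:continuum}). The third concerns PLS itself. We prove that it is the unique adaptive and coherent algorithm that is invariant under white noise (Theorem~\ref{thm:unique}), that it is an extreme member of its class (Theorem~\ref{thm:extremal}), and that it has no global objective function of the reduced moments (Theorem~\ref{thm:objective}).

\section{Adaptive and Coherent Reductions}\label{sec:frame}
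A \textit{problem} is a triple $P=(\mV,\bS,\bs)$, where $\mV$ is a finite-dimensional Euclidean space, $\bS$ is a symmetric positive definite operator on $\mV$ and $\bs\in\mV$. For definiteness, all these spaces are subspaces of $\ell^2$. A centered pair $(\bx,y)$ with finite second moments defines the problem with $\bS=\E(\bx\bx^t)$, $\bs=\E(\bx y)$ and $\mV$ the range of $\bS$, and every problem arises in this way. For a subspace $\mW\subseteq\mV$ with orthogonal projection $\bU_\mW$, the projected features define the problem
\[
P_\mW:=(\mW,\bS_\mW,\bs_\mW),\qquad \bS_\mW:=\bU_\mW\bS|_\mW,\quad \bs_\mW:=\bU_\mW\bs .
\]
Its least-squares solution is $\bbeta_\mW:=\bS_\mW^{-1}\bs_\mW$, and $\bbeta_{\ls}:=\bbeta_\mV$. An \textit{isomorphism} from $P'$ to $P$ is a surjective linear isometry $\bJ:\mV'\to\mV$ with $\bJ^t\bS\bJ=\bS'$ and $\bJ^t\bs=\bs'$.

The \textit{relevant subspace} $\mB_y=\mB_y(P)$ of \citet{FK23} is the smallest $\bS$-invariant subspace containing $\bs$. We write $r_y=r_y(P)$ for its dimension and $P_y:=P_{\mB_y}$. The Krylov spaces $\mK_s:=\spa\{\bs,\ldots,\bS^{s-1}\bs\}$ have dimension $s$ for $s\le r_y$, and $\mK_{r_y}=\mB_y$. An \textit{extension} of $P$ is a problem $\wt P=(\mV\oplus\mV_0,\bS\oplus\bG,\bs)$. It appends irrelevant features with covariance $\bG$, so that $\wt P_y=P_y$.

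A \textit{reduction algorithm} $\mA$ assigns to each problem a chain of subspaces
\[
\{\bzero\}=\mA_0(P)\subset\mA_1(P)\subset\cdots\subset\mA_{\ell}(P)\subseteq\mV,\qquad \dim\mA_s(P)=s,
\]
of some length $\ell=\ell(P)\ge r_y$. PCR spans leading eigenvectors of $\bS$. PLS returns $\mK_s$ for $s\le r_y$, see \citet{He90}, and its coefficients are $\bbeta_{\pls,s}:=\bbeta_{\mK_s}$.

\begin{assumption}[Adaptive and Coherent]\label{ass:main}
For every problem $P$:
\begin{enumerate}[label=(\roman*),itemsep=0.2em,topsep=0.2em]
\item the algorithm is \textit{adaptive}, that is, $\mA(P)=\mA(P_y)$;
\item the algorithm is \textit{coherent}, that is, whenever $\mA_s(P)\subseteq\mW\subseteq\mV$, the space $\mA_s(P_\mW)$ is defined and equals $\mA_s(P)$.
\end{enumerate}
\end{assumption}

Condition~(i) is Definition~4 of \citet{FK25}. It implies that the whole chain lies in $\mB_y$. Condition~(ii) holds whenever each new direction maximizes a score computed from the moments of the features selected up to and including that step, with ties resolved by a fixed well-ordering of the candidates. Indeed, passing to $\mW$ removes competitors and changes no score.

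\subsection{Spans of Ridge Estimators}
For a penalty $\delta\in[0,\infty]$ put $\bT_\delta:=(\bS+\delta\bI)/(1+\delta)$, with $\bT_\infty:=\bI$. For $\bs\ne\bzero$, the \textit{ridge direction} $\bw_\delta$ is the unit vector along $\bT_\delta^{-1}\bs$. The \textit{ridge curve} of $P$ is the continuous function on $[0,\infty]$ given by
\begin{align}\label{eq:curve}
g_P(\delta):=\bs^t\bT_\delta^{-1}\bs=\max_{\bw\ne\bzero}\frac{(\bs^t\bw)^2}{\bw^t\bT_\delta\bw}.
\end{align}
By the equality case of the Cauchy--Schwarz inequality,
\begin{align}\label{eq:touch}
g_{P_\mW}(\delta)\le g_P(\delta),\quad\text{with equality if and only if }\bw_\delta\in\mW .
\end{align}
For $s\le r_y$, the \textit{ridge space} with penalties $\delta_1,\ldots,\delta_s\in[0,\infty]$ is
\begin{align}\label{eq:ridge}
\mS(\delta_1,\ldots,\delta_s):=Q(\bS)^{-1}\mK_s,\qquad Q(x):=\prod_{j:\,\delta_j<\infty}(x+\delta_j),
\end{align}
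and $\{\bzero\}$ is the ridge space with no penalties. This is a rational Krylov space in the sense of \citet{Ru84}. It has dimension $s$, does not depend on the order of the penalties, and grows when a penalty is appended. For distinct penalties, partial fractions show that it equals $\spa\{\bw_{\delta_1},\ldots,\bw_{\delta_s}\}$. Repeated penalties give the corresponding limits, and $\mS(\infty,\ldots,\infty)=\mK_s$. The results of this section are proved in Appendix~\ref{app:frame}.

\begin{theorem}\label{thm:structure}
Let $\mA$ satisfy Assumption~\ref{ass:main}. For every problem $P$ there are $\delta_1,\ldots,\delta_{r_y}\in[0,\infty]$, possibly depending on $P$, such that
\[
\mA_s(P)=\mS(\delta_1,\ldots,\delta_s),\qquad 1\le s\le r_y.
\]
Conversely, for every fixed sequence in $[0,\infty]$, this formula defines an algorithm satisfying Assumption~\ref{ass:main}.
\end{theorem}

At each step an algorithm can thus choose only one number, however many features there are. An example shows the mechanism. Let $\bS=\diag(4,2,5)$ and $\bs=(1,1,0)^t$, and suppose that an algorithm selects $\bw=(1,0,0)^t$, the leading principal direction of the relevant features. The unit vector $\wt\bw=(1/2,1/2,1/\sqrt2)^t$ uses the irrelevant coordinate to imitate $\bw$: both have variance $4$ and covariance $1$ with the response. In the plane spanned by the two, the difference $\bw-\wt\bw$ is irrelevant, so $\bw$ does not lie in the relevant subspace of that plane. Coherence requires the algorithm to select $\bw$ there, and adaptivity forbids it. The proof shows that every subspace other than a ridge space can be imitated. It only appends and projects features, so the first assertion also covers algorithms that use the whole distribution of $(\bx,y)$.

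Nested outputs are not needed when there is a criterion. An \textit{$s$-criterion} is a map $F$ from $s$-dimensional problems to a totally ordered set which takes equal values on isomorphic problems. Its \textit{maximizers} in $P$ are the $s$-dimensional subspaces $\mB$ that maximize $F(P_\mB)$. We call $F$ adaptive if, for every problem with $r_y\ge s$, maximizers exist and all of them lie in $\mB_y$.

\begin{theorem}\label{thm:criteria}
Let $F$ be an adaptive $s$-criterion and let $r_y(P)\ge s$. Then every maximizer of $F$ in $P$ is a ridge space. Conversely, for distinct penalties, the criterion $F(P)=\sum_{j=1}^s g_P(\delta_j)$ is adaptive and its only maximizer is $\mS(\delta_1,\ldots,\delta_s)$.
\end{theorem}

This is a counterpart, for any number of components, of the one-component result of \citet{BS99}. It needs no smoothness or monotonicity of $F$, and it shows that adaptivity excludes negative penalties.

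\subsection{Unit-Free Reductions and Continuum Regression}
A fixed penalty in $(0,\infty)$ depends on the unit in which the features are measured. We now exclude such dependence.

\begin{assumption}[Unit-Free]\label{ass:units}
Every isomorphism from $P'$ to $P$ maps $\mA(P')$ to $\mA(P)$, and $\mA(\mV,a\bS,b\bs)=\mA(\mV,\bS,\bs)$ for all $a,b>0$.
\end{assumption}

This expresses invariance under rotating the features, rescaling all of them by a common factor, and rescaling the response. The criterion of \citet{SB90} is
\[
\Phi_\gamma(\bw):=(\bs^t\bw)^2\,(\bw^t\bS\bw)^{\gamma-1},\qquad \|\bw\|_2=1 .
\]
It gives least squares for $\gamma=0$, PLS for $\gamma=1$ and PCR in the limit $\gamma\to\infty$.

\begin{theorem}\label{thm:continuum}
Let $\mA$ satisfy Assumptions~\ref{ass:main} and~\ref{ass:units}. There is $\gamma\in[0,1]$, depending only on $\mA$, such that $\mA_1(P)$ is spanned by a global maximizer of $\Phi_\gamma$ for every problem with $\bs\ne\bzero$. Every $\gamma\in[0,1]$ occurs. The line $\mA_1(P)$ is continuous in $(\bS,\bs)$, on every fixed $\mV$ and for $\bs\neq\bzero$, if and only if $\gamma\in\{0,1\}$.
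\end{theorem}

Both the existence of a criterion and its product form are conclusions of the theorem. The range of exponents ends exactly at PLS. If the same rule is reapplied to the features uncorrelated with those already selected, one obtains the sequential method of Stone and Brooks. If the algorithm is also continuous, as stability in the sense of \citet{FK25} requires, it must start from $\bs$ or from $\bbeta_{\ls}$, and the second choice does not regularize at all.

The statement parallels the nonsymmetric Nash solutions of \citet{Ka77}, and we borrow Nash's idea of placing a problem inside a larger one whose solution is forced. Here $\Phi_\gamma$ may have several local maxima, and the larger problem must itself be a regression problem. We construct it by Gauss quadrature. The discontinuity for $0<\gamma<1$ is a form of the phenomenon found by \citet{BS96}.

\section{Partial Least Squares}\label{sec:pls}
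We now locate PLS within the class described by Theorem~\ref{thm:structure}. The proofs are in Appendix~\ref{app:pls}.

\subsection{Uniqueness}
Independent white noise in the features raises the variance of all directions equally, so it gives no reason to prefer one direction to another.

\begin{assumption}[Noise-Invariant]\label{ass:noise}
For every problem and every $t>0$, $\mA(\mV,\bS+t\bI,\bs)=\mA(\mV,\bS,\bs)$.
\end{assumption}

\begin{theorem}\label{thm:unique}
PLS is the only reduction algorithm satisfying Assumptions~\ref{ass:main} and~\ref{ass:noise}.
\end{theorem}

None of the three properties can be dropped. PCR, with ties resolved as above, is coherent and noise-invariant. PCR applied to $P_y$, whose subspaces define the identifiable parameters of \citet{FK25}, is adaptive and noise-invariant. Ridge spaces with fixed finite penalties are adaptive and coherent.

\subsection{Extremality}
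Without noise invariance, PLS is still distinguished by a variational property. We write $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues and $\|\bu\|_{\bS}^2:=\bu^t\bS\bu$.

\begin{theorem}\label{thm:extremal}
Let $\mA$ satisfy Assumption~\ref{ass:main}, let $1\le s\le r_y$ and put $\mB=\mA_s(P)$. Then:
\begin{enumerate}[label=(\roman*),itemsep=0.2em,topsep=0.2em]
\item $\lambda_j(\bS_\mB)\le\lambda_j(\bS_{\mK_s})$ for all $j\le s$, and all these inequalities are strict unless $\mB=\mK_s$;
\item $\|\bbeta_\mB-\bbeta_{\ls}\|_{\bS}\le\|\bbeta_{\pls,s}-\bbeta_{\ls}\|_{\bS}$;
\item $\|\bbeta_{\pls,s}\|_2\le\|\bbeta_\mB\|_2\le\|\bbeta_{\ls}\|_2$.
\end{enumerate}
\end{theorem}

By~(i), maximizing the retained variance, which is the principle behind PCR, yields exactly PLS once the search is confined to adaptive and coherent reductions. Part~(iii) extends the shrinkage theorem of \citet{dJ95} and \citet{Go96} to the whole class and shows that PLS shrinks the most. Part~(ii) transfers population prediction bounds for PLS to every algorithm in the class.

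As an illustration, consider the extended latent factor model $\bx=\bq+\tau\be+\bx_{y^\bot}$, $y=\bq^t\balpha+\eps$ of \citet{FK23}. On $\mB_y$ its moments are $\bS=\bS_\bq+\tau^2\bS_\be$ and $\bs=\bS_\bq\balpha$, where $\bS_\bq$ has rank $r_\bq$, $\lambda_1(\bS_\be)=1$, and $\balpha$ may be taken in the range of $\bS_\bq$.

\begin{corollary}\label{cor:latent}
In this model, every algorithm satisfying Assumption~\ref{ass:main} obeys
\[
\|\bbeta_{\mA_s(P)}-\bbeta_{\ls}\|_{\bS}\le2\tau\|\balpha\|_2,\qquad r_\bq\le s\le r_y.
\]
\end{corollary}

\subsection{Objective Functions}
The PCR subspace maximizes the real-valued criterion $\Tr(\bS_\mB)$. By Theorem~\ref{thm:criteria}, ridge spaces with distinct penalties have a real-valued criterion as well. The PLS subspace is the only maximizer of the vector
\[
\big(\|\bs_\mB\|_2,\ \|\bS_\mB\bs_\mB\|_2,\ \ldots,\ \|\bS_\mB^{s-1}\bs_\mB\|_2\big)
\]
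in the lexicographic order, because maximizing the entries in turn forces $\bs,\bS\bs,\ldots,\bS^{s-1}\bs$ into $\mB$. The next result shows that a single number cannot replace this vector.

\begin{theorem}\label{thm:objective}
Let $s\ge2$ and $p\ge2s+1$. No real-valued $s$-criterion has $\mK_s$ as its only maximizer in every $p$-dimensional problem with $r_y\ge s$. Moreover, no real-valued $s$-criterion is adaptive and has, in all problems with $r_y\geq s$, a set of maximizers that is unchanged when $\bS$ is replaced by $\bS+t\bI$, $t>0$.
\end{theorem}

Neither continuity nor measurability is assumed. In particular, no Gaussian likelihood, penalized risk or information criterion that depends only on the moments of the reduced features, up to rotation, reproduces PLS. The proof shows that an arbitrarily small gain in $\|\bs_\mB\|_2$ would have to outweigh a fixed change in $\bS_\mB$. It then concludes with the counting argument that \citet{De54} used for lexicographic preferences.

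\section{Discussion}
Together with coherence, adaptivity reduces the design of a linear reduction to the choice of a sequence of ridge penalties, and invariance under white noise then forces PLS. These results classify maps from moments to subspaces. They do not compare the sampling errors of the algorithms in the class. Coherence is imposed for all subspaces, so methods tied to particular coordinates, such as variable selection, are not covered. Theorem~\ref{thm:continuum} cannot determine the later directions without a further assumption, because the variance of the first component supplies a unit for the later penalties. We leave open the case of a multivariate response, where several inequivalent versions of PLS are in use.

\appendix

\section{Auxiliary Results}

\subsection{Ridge Spaces}
The first two lemmas are standard in the theory of rational Krylov spaces. We prove them in the form needed here.

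\begin{lemma}\label{lem:ridge}
Let $\mS=Q(\bS)^{-1}\mK_s$ be as in Equation~\eqref{eq:ridge}, with $1\le s\le r_y$.
\begin{enumerate}[label=(\roman*),itemsep=0.2em,topsep=0.2em]
\item If $\mW\supseteq\mS$, then $r_y(P_\mW)\ge s$ and $\mS$ is the ridge space of $P_\mW$ with the same penalties.
\item Let $s<r_y$. Then $\mS$ contains no eigenvector of $\bS$. If also $\mS=\wt Q(\bS)^{-1}\mK_s$ with $\deg\wt Q\le s$, then $\wt Q$ is a multiple of $Q$. In particular, $\mS$ determines its penalties.
\end{enumerate}
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ridge}}]
Put $\bv=Q(\bS)^{-1}\bs$, so that $\mS=\spa\{\bv,\ldots,\bS^{s-1}\bv\}$.

(i) We have $\bS_\mW^j\bv=\bS^j\bv$ for $j<s$ and $\bS_\mW^s\bv=\bU_\mW\bS^s\bv$. Hence $Q(\bS_\mW)\bv=\bs_\mW$ and $Q(\bS_\mW)^{-1}\mK_s(P_\mW)=\mS$. This space has dimension $s$, so $r_y(P_\mW)\ge s$.

(ii) The vectors $\bv,\ldots,\bS^s\bv$ are independent, which excludes eigenvectors in $\mS$. The vector $\wt\bv=\wt Q(\bS)^{-1}\bs\in\mS$ equals $f(\bS)\bv$ for a polynomial $f$ of degree $k<s$. If $k\ge1$, then $\bS^{s-k}\wt\bv$ belongs to $\mS$ and has a nonzero coefficient on $\bS^s\bv$, which is impossible. So $\wt\bv=c\bv$ and $c\,\wt Q(\bS)\bv=\bs=Q(\bS)\bv$. Independence gives $c\,\wt Q=Q$.
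\end{proof}

\begin{lemma}\label{lem:deflate}
Let $\mS=\mS(\delta_1,\ldots,\delta_s)$ with $0\le s<r_y$. There is a unit vector $\br\perp\mS$ such that
\[
\mS^+:=Q(\bS)^{-1}\mK_{s+1}=\mS\oplus\R\br
\]
contains $\bs$ and $\bS\mS$. For every $\delta\in[0,\infty]$, the space $\mS(\delta_1,\ldots,\delta_s,\delta)=\bT_\delta^{-1}\mS^+$ is spanned by $\mS$ and the ridge direction with penalty $\delta$ of the problem $D=(\mS^\bot,\bS_{\mS^\bot},\br)$.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:deflate}}]
The space $\mS^+$ has dimension $s+1$. It contains $\mS$, $\bS\mS$ and $\bs=Q(\bS)^{-1}Q(\bS)\bs$. Let $\bw\ne\bzero$ belong to $\bT_\delta^{-1}\mS^+$ and be orthogonal to $\mS$. Then $\bU_{\mS^\bot}\bT_\delta\bw\in\R\br$, so $\bw$ is a multiple of the stated ridge direction.
\end{proof}

\subsection{Imitation by Irrelevant Features}
The existence of the map $\bX$ in the next proof is a finite-dimensional form of the theorem of \citet{Am03} on Hilbert couples, see also Theorem~2.1 of \citet{Am14}. We give a direct argument by separation, and then use irrelevant features to turn $\bX$ into an isometry.

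\begin{lemma}\label{lem:embed}
Let $g_{P'}<g_P$ on $[0,\infty]$ and $\mV'\neq\{\bzero\}$. There are an extension $\wt P$ of $P$ with $\dim\mV_0=\dim\mV'$ and a subspace $\mW\subseteq\mV\oplus\mV_0$ with $\mW\cap\mV=\{\bzero\}$, such that $P'$ is isomorphic to $\wt P_\mW$.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:embed}}]
Since $\bs\ne\bzero$, the linear maps $\bX:\mV'\to\mV$ with $\bX^t\bs=\bs'$ form a nonempty affine set. Let $\mC$ consist of the pairs $(\bM,\bN)$ of symmetric operators on $\mV'$ with $\bM\succ\bX^t\bX$ and $\bN\succ\bX^t\bS\bX$ for some such $\bX$. This set is open and convex. We claim that $(\bI,\bS')\in\mC$.

Otherwise, there are symmetric $\bH_0,\bH_1$, not both zero, such that $\Tr(\bH_0\bM+\bH_1\bN)\ge\Tr(\bH_0+\bH_1\bS')$ on $\mC$. Both are positive semidefinite, because $\mC$ is stable under adding positive semidefinite operators. Passing to the closure gives
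\begin{align}\label{eq:sep}
\Tr(\bH_0\bX^t\bX+\bH_1\bX^t\bS\bX)\ge\Tr(\bH_0+\bH_1\bS')\quad\text{whenever }\bX^t\bs=\bs'.
\end{align}
Put $\bH=\bH_0+\bH_1$ and diagonalize $\bH^{-1/2}\bH_1\bH^{-1/2}$ on the range of $\bH$. This gives independent vectors $\bu_1,\ldots,\bu_k$, with $k\geq1$, and $\delta_j\in[0,\infty]$ such that
\[
\bH_0=\sum_{j\le k}\frac{\delta_j}{1+\delta_j}\bu_j\bu_j^t,\qquad \bH_1=\sum_{j\le k}\frac{1}{1+\delta_j}\bu_j\bu_j^t .
\]
Complete the $\bu_j$ to a basis of $\mV'$, put $\delta_j=\infty$ for $j>k$, and define
\[
\bX\bu_j:=\frac{\bu_j^t\bs'}{g_P(\delta_j)}\,\bT_{\delta_j}^{-1}\bs .
\]
Then $\bX^t\bs=\bs'$. Write $\bT'_\delta$ for the operators of $P'$. By Equation~\eqref{eq:curve}, the left side of Equation~\eqref{eq:sep} equals
\[
\sum_{j\le k}\frac{(\bu_j^t\bs')^2}{g_P(\delta_j)}
\le\sum_{j\le k}\frac{g_{P'}(\delta_j)}{g_P(\delta_j)}\,\bu_j^t\bT'_{\delta_j}\bu_j
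<\sum_{j\le k}\bu_j^t\bT'_{\delta_j}\bu_j=\Tr(\bH_0+\bH_1\bS').
\]
This contradiction proves the claim.

Take $\bX$ with $\bX^t\bs=\bs'$, $\bX^t\bX\prec\bI$ and $\bX^t\bS\bX\prec\bS'$. Let $\mV_0$ be a copy of $\mV'$ and set
\[
\bY=(\bI-\bX^t\bX)^{1/2},\qquad \bG=\bY^{-1}(\bS'-\bX^t\bS\bX)\bY^{-1}\succ0,\qquad \bJ\bu=\bX\bu\oplus\bY\bu .
\]
Then $\bJ^t\bJ=\bI$, $\bJ^t(\bS\oplus\bG)\bJ=\bS'$ and $\bJ^t\bs=\bs'$. The range $\mW$ of $\bJ$ meets $\mV$ only in $\bzero$, since $\bY$ is invertible.
\end{proof}

\begin{lemma}\label{lem:imitate}
Let $\mS=\mS(\delta_1,\ldots,\delta_s)$ with $0\le s<r_y$, and let $\mB\supsetneq\mS$ contain none of the spaces $\mS(\delta_1,\ldots,\delta_s,\delta)$. There are an extension $\wt P$ and an isomorphism $\bJ$ from $P_\mB$ to some $\wt P_{\wt\mB}$, such that $\bJ$ is the identity on $\mS$ and $\wt\mB\not\subseteq\mV$.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:imitate}}]
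Take $\br$ and $D$ from Lemma~\ref{lem:deflate}. The space $\mZ=\mB\cap\mS^\bot$ contains no ridge direction of $D$, so $g_{D_\mZ}<g_D$ on $[0,\infty]$ by Equation~\eqref{eq:touch}. Lemma~\ref{lem:embed} provides $(\mV_0,\bG)$ and an isometry $\bJ:\mZ\to\mS^\bot\oplus\mV_0$ whose range is not contained in $\mV$. It preserves covariances within $\mZ$ and satisfies $\br^t\bJ\bw=\br^t\bw$.

Extend $P$ by the same $(\mV_0,\bG)$, and extend $\bJ$ by the identity on $\mS$. For $\bw\in\mZ$, the difference $\bJ\bw-\bw$ is orthogonal to $\mS\oplus\R\br$, hence to $\bs$ and to $\bS\mS$. So $\bJ$ also preserves the covariances with the response and those between $\mZ$ and $\mS$.
\end{proof}

\subsection{The Continuum Criterion}
Let $\bs\neq\bzero$. Put $c_\delta:=\bs^t\bw_\delta>0$ and $v_\delta:=\bw_\delta^t\bS\bw_\delta$. We call $\iota_P(\delta):=\delta/(v_\delta+\delta)$ the \textit{index} of the ridge direction. It is continuous on $[0,\infty]$, with $\iota_P(0)=0$ and $\iota_P(\infty)=1$. Replacing $(\bS,\bs)$ by $(a\bS,b\bs)$ multiplies the penalty and the variance of a ridge direction by $a$, and so preserves its index. For $0<\delta<\infty$ and a fixed $0<\gamma<1$, put
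\[
m_P(\delta):=\bs^t(\bS+\delta\bI)^{-1}\bs=\frac{g_P(\delta)}{1+\delta},\qquad h_P(\delta):=\delta^\gamma m_P(\delta).
\]
The function $h_P$ tends to zero at both ends of $(0,\infty)$. Since $m_P'(\delta)=-\|(\bS+\delta\bI)^{-1}\bs\|_2^2$, we have
\begin{align}\label{eq:cv}
v_\delta+\delta=-\frac{m_P(\delta)}{m_P'(\delta)},\qquad c_\delta^2=(v_\delta+\delta)\,m_P(\delta).
\end{align}

\begin{lemma}\label{lem:h}
Let $0<\gamma<1$.
\begin{enumerate}[label=(\roman*),itemsep=0.2em,topsep=0.2em]
\item The maximizers of $\Phi_\gamma$ are the vectors $\pm\bw_\delta$ with $\delta$ a maximizer of $h_P$.
\item One has $h_P'(\delta)=0$ if and only if $\iota_P(\delta)=\gamma$. Counted with multiplicity, $h_P'$ has at most $2r_y-1$ zeros.
\end{enumerate}
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:h}}]
(i) Consider $\delta^\gamma(\bs^t\bw)^2/(\bw^t\bS\bw+\delta)$ for $\delta>0$ and unit vectors $\bw$. Its maximum over $\delta$ is $\gamma^\gamma(1-\gamma)^{1-\gamma}\Phi_\gamma(\bw)$. Its maximum over $\bw$ is $h_P(\delta)$, attained only at $\pm\bw_\delta$. The claim follows by exchanging the two maximizations.

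(ii) We have $h_P'=\delta^{\gamma-1}(\gamma m_P+\delta m_P')$, so the first claim follows from Equation~\eqref{eq:cv}. Write $m_P=\sum_{i\le r_y}a_i/(\lambda_i+\delta)$. Then $(\gamma m_P+\delta m_P')\prod_i(\lambda_i+\delta)^2$ is a polynomial of degree at most $2r_y-1$ that is positive at zero.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $0<\gamma<1$. Suppose that $\delta=1$ is the only maximizer of $h_P$, with $h_P(1)=1$ and $h_P''(1)<0$. There is a problem $G$ with $r_y(G)\ge2$ such that $\delta=1$ is the only zero of $h_G'$, and
\[
h_G(1)=1,\qquad h_G''(1)=0,\qquad g_G>g_P\ \text{ on }[0,\infty]\setminus\{1\}.
\]
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gauss}}]
Let $\nu$ be the Beta$(\gamma,1-\gamma)$ distribution. Its $k$-th moment is $\gamma(\gamma+1)\cdots(\gamma+k-1)/k!$. The binomial series and analytic continuation give
\[
\delta^{-\gamma}=\int_0^1\frac{d\nu(u)}{1-u+\delta u},\qquad \delta>0 .
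\]
For $N\ge2$, let $\nu_N$ be the $N$-point Gauss rule of $\nu$. It has distinct nodes $u_i\in(0,1)$, weights $\omega_i>0$, and the same moments as $\nu$ up to order $2N-1$. Let $G_N$ be the problem on $\R^N$ whose covariance is diagonal with entries $(1-u_i)/u_i$ and whose vector $\bs$ has entries $\sqrt{\omega_i/u_i}$. Then $r_y(G_N)=N$ and $m_{G_N}(\delta)=\int(1-u+\delta u)^{-1}d\nu_N(u)$. Matching moments gives $h_{G_N}(\delta)=1+O((\delta-1)^{2N})$. Thus $h_{G_N}'$ has a zero of order at least $2N-1$ at $1$, and by Lemma~\ref{lem:h} it has no other zero.

Next, $g_{G_N}(\delta)=\int f_\delta\,d\nu_N$, where $f_\delta(u)=(1+\delta)/(1-u+\delta u)$ and $f_\infty(u)=1/u$. All even derivatives of $f_\delta$ are nonnegative on $(0,1)$. Its Hermite interpolant $H$ of degree at most $2N-1$ at the doubled nodes of $\nu_N$ therefore satisfies $H\le f_\delta$ on $(0,1)$. Hence
\[
\int f_\delta\,d\nu_N=\int H\,d\nu_N=\int H\,d\nu_{N+1}\le\int f_\delta\,d\nu_{N+1}.
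\]
Moreover, $\nu_N\to\nu$ weakly on $[0,1]$. It follows that $g_{G_N}(\delta)$ increases to $(1+\delta)\delta^{-\gamma}$ for $0<\delta<\infty$. It increases to $+\infty$ for $\delta\in\{0,\infty\}$, because there $f_\delta$ is lower semicontinuous and $\int f_\delta\,d\nu=\infty$. By hypothesis, the limit exceeds $g_P(\delta)$ at every $\delta\ne1$.

Since $h_{G_2}''(1)=0>h_P''(1)$, there is an open neighborhood $O$ of $1$ such that $g_{G_N}\ge g_{G_2}>g_P$ on $O\setminus\{1\}$ for all $N$. The open sets $\{g_{G_N}>g_P\}$ increase with $N$ and cover the compact set $[0,\infty]\setminus O$. One of them covers it, and we take $G=G_N$ for that $N$.
\end{proof}

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:frame}}\label{app:frame}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:structure}}]
We use induction on $s$. Let $\mS=\mA_s(P)=\mS(\delta_1,\ldots,\delta_s)$ with $0\leq s<r_y$, and write $\mB=\mA_{s+1}(P)=\mS\oplus\R\bw$ with a unit vector $\bw\perp\mS$. Suppose that $\mB$ is none of the spaces $\mS(\delta_1,\ldots,\delta_s,\delta)$. Take $\wt P$ and $\bJ$ from Lemma~\ref{lem:imitate}, denote the covariance of $\wt P$ by $\wt\bS$, and put
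\[
\wt\bw=\bJ\bw\notin\mV,\qquad \bu=\bw-\wt\bw\ne\bzero,\qquad \mW=\mB+\R\wt\bw .
\]
The isomorphism $\bJ$ fixes $\mS$. Hence $\bs^t\bu=0$, and $\bb^t\bu=\bb^t\wt\bS\bu=0$ for all $\bb\in\mS$. Since $\bw$ and $\wt\bw$ have equal norms and equal variances, the last two identities also hold for $\bb=\bw+\wt\bw$. Therefore $\mS+\R(\bw+\wt\bw)$ is the orthogonal complement of $\bu$ in $\mW$, it is invariant under $\wt\bS_\mW$, and it contains $\bs_\mW$. This shows that $\bu\perp\mB_y(\wt P_\mW)$.

Adaptivity and $\wt P_y=P_y$ give $\mA_{s+1}(\wt P)=\mB$. Coherence then gives $\mA_{s+1}(\wt P_\mW)=\mB$, and adaptivity gives $\mB\subseteq\mB_y(\wt P_\mW)$. So $\bw^t\bu=0$, which contradicts $\bw^t\bu=\|\bu\|_2^2/2>0$.

Conversely, a ridge space with fixed penalties depends only on $P_y$, and coherence is Lemma~\ref{lem:ridge}(i).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:criteria}}]
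Let $\mB$ be a maximizer and let $\mS\subseteq\mB$ be a ridge space of largest dimension. If $\mS\ne\mB$, Lemma~\ref{lem:imitate} gives an extension $\wt P$ and $\wt\mB\not\subseteq\mV$ with $F(\wt P_{\wt\mB})=F(P_\mB)$. The maximum of $F$ in $\wt P$ is attained inside $\mB_y\subseteq\mV$, so it equals $F(P_\mB)$. Then $\wt\mB$ is a maximizer not contained in $\mB_y$, a contradiction. The converse follows from Equation~\eqref{eq:touch}, since $\mS(\delta_1,\ldots,\delta_s)$ is the only $s$-dimensional space containing every $\bw_{\delta_j}$.
\end{proof}

For a ridge direction $\bw$ of $P$ with penalty $\delta_0$, covariance $c=\bs^t\bw$ and variance $v=\bw^t\bS\bw$, put
\[
\bet:=\bS\bw-v\bw,\qquad D(P,\bw):=(\bw^\bot,\bS_{\bw^\bot},\bet).
\]
Since $\bs$ is a multiple of $\bT_{\delta_0}\bw$, we have
\begin{align}\label{eq:sigma}
\bs=c\,\bw+\frac{c}{v+\delta_0}\,\bet .
\end{align}

\begin{lemma}\label{lem:transfer}
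Let $\mA$ satisfy Assumptions~\ref{ass:main} and~\ref{ass:units}. Let $\bw$ and $\bw'$ be ridge directions of problems $P$ and $P'$ of dimension at least two, with the same values of $(\delta_0,c,v)$. If $\mA_1(P)=\R\bw$ and $g_{D(P',\bw')}<g_{D(P,\bw)}$ on $[0,\infty]$, then $\mA_1(P')=\R\bw'$.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:transfer}}]
Lemma~\ref{lem:embed} embeds $D(P',\bw')$ in an extension of $D(P,\bw)$ by an isometry $\bJ$ with $\bJ^t\bet=\bet'$. Let $\wt P$ extend $P$ by the same features, and put $\bJ\bw'=\bw$. The covariances between $\bw$ and its orthogonal complement are given by $\bet$. Together with Equation~\eqref{eq:sigma}, this shows that $\bJ$ is an isomorphism from $P'$ to $\wt P_\mW$ for a space $\mW$ containing $\bw$. Adaptivity and coherence give $\mA_1(\wt P_\mW)=\R\bw$, and Assumption~\ref{ass:units} gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:continuum}}]
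If $r_y=1$, all ridge directions coincide and span $\mA_1(P)$. They maximize $\Phi_\gamma$ for every $\gamma\in[0,1]$, by Equation~\eqref{eq:curve} and Lemma~\ref{lem:h}(i). We may thus assume $r_y\ge2$. By Theorem~\ref{thm:structure} and Lemma~\ref{lem:ridge}(ii), $\mA_1(P)$ is then spanned by a ridge direction with a unique penalty, and hence a unique index.

\smallskip\noindent\textit{Step 1: the index does not depend on the problem.}
Let $\mA_1(P)=\R\bw$ have index $\gamma$. Rescale $P$ so that $c=v=1$, which makes the penalty $\gamma/(1-\gamma)\in[0,\infty]$. By Lemma~\ref{lem:ridge}(ii) we have $\bet\ne\bzero$, so $g_{D(P,\bw)}$ has a positive minimum on $[0,\infty]$.

Consider $E_\eps=(\R^2,\diag(1,1+\eps),(1,1)^t)$ with $\eps>0$. By continuity, it has a ridge direction $\bw'$ of index $\gamma$. Rescale $E_\eps$ to a problem $P'$ in which $\bw'$ has $c=v=1$, and hence penalty $\gamma/(1-\gamma)$. The eigenvalues of $\bS'$ lie in $[(1+\eps)^{-1},1+\eps]$, so $\|\bet'\|_2\le\eps$ and $g_{D(P',\bw')}\le(1+\eps)\eps^2$. By Lemma~\ref{lem:transfer}, $\mA_1(E_\eps)$ has index $\gamma$ for all sufficiently small $\eps$. The family $E_\eps$ does not depend on $P$, so neither does $\gamma$.

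If $\gamma=0$ or $\gamma=1$, the selected line is always that of $\bbeta_{\ls}$ or always that of $\bs$. These lines maximize $\Phi_0$ and $\Phi_1$, respectively, and are continuous. From now on $0<\gamma<1$. By Lemma~\ref{lem:h}(ii), the selected penalty is always a zero of $h_P'$.

\smallskip\noindent\textit{Step 2: a unique nondegenerate maximum is selected.}
Suppose that $h_P$ has a unique maximizer $\delta_*$ and that $h_P''(\delta_*)<0$. Rescale so that $\delta_*=1$ and $h_P(1)=1$, and take $G$ from Lemma~\ref{lem:gauss}. By Step~1, the algorithm selects the penalty $1$ in $G$. Both $m_P$ and $m_G$ have value $1$ and derivative $-\gamma$ at $1$. By Equation~\eqref{eq:cv}, their ridge directions with penalty $1$ have the same $c$ and $v$.

Let $D_P$ and $D_G$ be the problems $D(\cdot,\cdot)$ attached to these two directions. Block inversion, Equation~\eqref{eq:sigma} and the Sherman--Morrison formula give
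\[
g_P(\delta)=\frac{c^2(1+\delta)}{v+\delta}
+\left\{\frac{c\,(\delta-1)}{(v+1)(v+\delta)}\right\}^2
\frac{g_{D_P}(\delta)}{1-g_{D_P}(\delta)/\{(1+\delta)(v+\delta)\}},
\]
and the same identity holds for $G$. Both extend to $\delta=\infty$ by continuity. The last denominator is positive by positive definiteness, and the last fraction is strictly increasing in $g_{D_P}(\delta)$. For $\delta\ne1$, the inequality $g_G>g_P$ therefore yields $g_{D_G}>g_{D_P}$. The same holds at $\delta=1$, because
\[
\lim_{\delta\to1}\frac{g_G(\delta)-g_P(\delta)}{(\delta-1)^2}=-h_P''(1)>0 .
\]
Lemma~\ref{lem:transfer}, with $G$ as the larger problem, gives $\mA_1(P)=\R\bw_{\delta_*}$.

\smallskip\noindent\textit{Step 3: a global maximum is always selected.}
Suppose that $\mA_1(P)=\R\bw_{\delta_0}$ and that $\bw_{\delta_0}$ does not maximize $\Phi_\gamma$. By Lemma~\ref{lem:h}(i), $h_P(\delta_0)<h_P(\delta_*)$ for a maximizer $\delta_*$ of $h_P$.

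First let $r_y\ge3$ and put $\mW=\mS(\delta_0,\delta_*)$. Three ridge directions with distinct penalties are independent. By Equation~\eqref{eq:touch}, $h_{P_\mW}\le h_P$ with equality exactly at $\delta_0$ and $\delta_*$. So $\delta_*$ is the only maximizer of $h_{P_\mW}$, and $h_{P_\mW}'(\delta_0)=h_P'(\delta_0)=0$. A maximum with vanishing second derivative would be a zero of $h_{P_\mW}'$ of order at least three. This is impossible, since Lemma~\ref{lem:h}(ii) allows three zeros in total. Step~2 now gives $\mA_1(P_\mW)=\R\bw_{\delta_*}$, contradicting coherence.

If $r_y=2$, let $\bw_{\delta_0},\bu$ be an orthonormal basis of $\mB_y$. Append irrelevant features with orthonormal basis $\bu_1,\bu_2$, variances $2$ and covariance $1$. For a small $\theta>0$, restrict the extension to
\[
\mW=\spa\{\bw_{\delta_0},\ \cos\theta\,\bu+\sin\theta\,\bu_1,\ \bu_2\}.
\]
In this basis $\wt\bS_\mW$ is tridiagonal with nonzero off-diagonal entries, so $\bw_{\delta_0}$ is a cyclic vector. The vector $\bs_\mW$ is a nonzero multiple of $(\wt\bS_\mW+\delta_0\bI)\bw_{\delta_0}$, so it is cyclic too, and $r_y(\wt P_\mW)=3$. By Assumption~\ref{ass:main}, $\mA_1(\wt P_\mW)=\R\bw_{\delta_0}$. For small $\theta$, the space $\mW$ still contains a unit vector with a larger value of $\Phi_\gamma$. This was excluded in the previous paragraph.

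\smallskip\noindent\textit{Step 4: discontinuity.}
Let $\phi(x)=x^\gamma/(1+x)$ and $k=\max\phi$. Choose $L>1$ such that $\phi<k/2$ outside $(L^{-1/2},L^{1/2})$. For $b>0$, the problem $P_b$ with $\bS=\diag(1,L)$ and $\bs=(1,\sqrt{bL^{1-\gamma}})^t$ has
\[
h_{P_b}(\delta)=\phi(\delta)+b\,\phi(\delta/L),\qquad \max h_{P_b}\ge k\max\{1,b\}>h_{P_b}(\sqrt L).
\]
So the selected penalty never equals $\sqrt L$. It is smaller than $\sqrt L$ for $b\le1/2$, since then $h_{P_b}<k$ on $[\sqrt L,\infty)$. It is larger than $\sqrt L$ for $b\ge2$, since then $h_{P_b}<bk$ on $(0,\sqrt L]$. Hence it is not continuous in $b$. The slope of the selected line is $\sqrt{bL^{1-\gamma}}\,(1+\delta)/(L+\delta)$, from which $\delta$ is recovered continuously. So $\mA_1(P_b)$ is not continuous either.

\smallskip\noindent\textit{Step 5: every exponent occurs.}
Put $\mA_s(P)=\mS(\delta(P),\infty,\ldots,\infty)$. Here $\delta(P)=0$ for $\gamma=0$, $\delta(P)=\infty$ for $\gamma=1$, and otherwise $\delta(P)$ is the largest maximizer of $h_P$. This algorithm is adaptive and satisfies Assumption~\ref{ass:units}. If $\mW\supseteq\mA_1(P)$, Equation~\eqref{eq:touch} gives $\delta(P_\mW)=\delta(P)$. Coherence then follows from Lemma~\ref{lem:ridge}(i).
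\end{proof}

\subsection{Proofs for Section~\ref{sec:pls}}\label{app:pls}

\begin{lemma}\label{lem:shift}
Let $1\leq s\le r_y$. If an $s$-dimensional space $\mB$ is a ridge space of $(\mV,\bS+t\bI,\bs)$ for every $t\ge0$, then $\mB=\mK_s$.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:shift}}]
The Krylov spaces do not depend on $t$. If $s=r_y$, then $\mB=\mB_y=\mK_s$. Let $s<r_y$. For each $t$ we have $\mB=Q_t(\bS)^{-1}\mK_s$, where $Q_t$ is monic, has degree at most $s$, and has all its roots in $(-\infty,-t]$. By Lemma~\ref{lem:ridge}(ii), $Q_t=Q_0$ for all $t$. Hence $Q_0$ has no roots.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:unique}}]
PLS satisfies Assumption~\ref{ass:main} by Theorem~\ref{thm:structure}, and Assumption~\ref{ass:noise} because $\mK_s$ does not depend on $t$. For any algorithm satisfying both assumptions, Theorem~\ref{thm:structure} shows that Lemma~\ref{lem:shift} applies to $\mA_s(P)$.
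\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:extremal}}]
By Theorem~\ref{thm:structure}, $\mB=Q(\bS)^{-1}\mK_s$ is a ridge space. We prove the claims for all ridge spaces.

(i) Suppose $\mB\ne\mK_s$. Then $s<r_y$, and $Q$ is positive and strictly increasing on $(0,\infty)$. Let $\bu\in\mB\setminus\{\bzero\}$ have coordinates $u_i$ in an orthonormal eigenbasis of $\bS$. The Rayleigh quotient of $Q(\bS)\bu$ minus that of $\bu$ is a positive multiple of
\[
\sum_{i<j}(\lambda_i-\lambda_j)\{Q(\lambda_i)^2-Q(\lambda_j)^2\}u_i^2u_j^2 .
\]
This sum is positive, because $\bu$ is not an eigenvector by Lemma~\ref{lem:ridge}(ii). Since $Q(\bS)$ maps $\mB$ bijectively onto $\mK_s$, the Courant--Fischer formula, in which all extrema are attained, gives the claim.

If some penalty is zero, then $\bbeta_\mB=\bbeta_{\ls}$. In this case (ii) is trivial and (iii) follows from the case $\mB=\mK_s$. We therefore assume that all penalties are positive, and normalize the denominators by $Q(0)=1$.

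(ii) We have $\bbeta_{\ls}-\bbeta_{\pls,s}=R(\bS)\bbeta_{\ls}$ for a polynomial with $\deg R\le s$ and $R(0)=1$. Since $Q-R$ vanishes at zero, the vector $\bb=Q(\bS)^{-1}(Q-R)(\bS)\bbeta_{\ls}$ lies in $\mB$. It satisfies $\bbeta_{\ls}-\bb=Q(\bS)^{-1}R(\bS)\bbeta_{\ls}$. The claim follows because $Q\ge1$ on $[0,\infty)$ and $\bbeta_\mB$ is the point of $\mB$ closest to $\bbeta_{\ls}$ in $\|\cdot\|_{\bS}$.

(iii) Let $\mS$ be a ridge space of dimension $k<r_y$ with positive penalties, and let $Q$ now denote its denominator. Write $\bbeta_\mS=Q(\bS)^{-1}f(\bS)\bs$ with $\deg f<k$, where $f=0$ if $k=0$, and put $R(x)=Q(x)-xf(x)$. Let $\mu$ be the spectral measure of $\bS$ at $\bs$, which has $r_y$ atoms in $(0,\infty)$. The normal equations say that $R$ is orthogonal in $L^2(Q^{-2}d\mu)$ to all polynomials of degree less than $k$. As $\deg R\leq k$ and $R(0)=1$, it is an orthogonal polynomial with $k$ positive zeros. Hence $f(0)=Q'(0)-R'(0)\ge0$.

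Put $\mZ=(\bS\mS)^\bot$. The polynomial $f-f(0)Q$ vanishes at zero, so $\bbeta_\mS-f(0)\bs\in\bS\mS$. Thus $\bbeta_\mS^t\bd=f(0)\,\bs^t\bd$ for all $\bd\in\mZ$. Since $Q(0)\ne0$, the space in Lemma~\ref{lem:deflate} is $\mS^+=\bS\mS+\R\bs$, and $\bs_\mZ\ne\bzero$.

Let $\mB_\delta=\bT_\delta^{-1}\mS^+$ be obtained by appending the penalty $\delta$. Every $\bd\in\mB_\delta\cap\mZ$ satisfies $\bU_\mZ\bT_\delta\bd\in\R\bs_\mZ$. So the line $\mB_\delta\cap\mZ$ is spanned by the ridge direction $\bw_\delta$ of $P_\mZ$, whose covariance and variance we denote by $c_\delta$ and $v_\delta$. This line is uncorrelated with $\mS$, so $\bbeta_{\mB_\delta}=\bbeta_\mS+(c_\delta/v_\delta)\bw_\delta$ and
\begin{align}\label{eq:norm}
\|\bbeta_{\mB_\delta}\|_2^2=\|\bbeta_\mS\|_2^2+2f(0)\,\frac{c_\delta^2}{v_\delta}+\frac{1}{c_\delta^2}\left(\frac{c_\delta^2}{v_\delta}\right)^2 .
\end{align}
Appending a penalty therefore increases the norm. Appending penalties until $\mB_y$ is reached gives the upper bound.

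For the lower bound, part~(ii) applied to $P_\mZ$ with one component gives $c_\delta^2/v_\delta\ge c_\infty^2/v_\infty$. Also $c_\delta\le\|\bs_\mZ\|_2=c_\infty$. So the right side of Equation~\eqref{eq:norm} is smallest at $\delta=\infty$. The order of the penalties is immaterial, so we may replace them by $\infty$ one at a time without increasing the norm.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:latent}}]
We work on $\mB_y$ and put $\bN=\tau^2\bS_\be$. Let $\bm\Pi$ project onto the eigenvectors of $\bS$ beyond the first $r_\bq$. By Weyl's inequality, their eigenvalues are at most $\tau^2$. The polynomial $R(x)=\prod_{i\le r_\bq}(1-x/\lambda_i(\bS))$ equals one at zero, vanishes at the first $r_\bq$ eigenvalues, and lies in $[0,1]$ at the others. Hence, for $s\ge r_\bq$,
\[
\|\bbeta_{\pls,s}-\bbeta_{\ls}\|_{\bS}\le\|R(\bS)\bbeta_{\ls}\|_{\bS}\le\|\bm\Pi\bS^{1/2}\balpha\|_2+\|\bS^{-1/2}\bN\balpha\|_2\le2\tau\|\balpha\|_2 .
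\]
Here we used $\bs=(\bS-\bN)\balpha$, $\bN\preceq\bS$ and $\bN\preceq\tau^2\bI$. Theorem~\ref{thm:extremal}(ii) completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:objective}}]
Suppose that a real-valued $F$ has $\mK_s$ as its only maximizer in dimension $p$. By appending irrelevant features, the same holds in all smaller dimensions. Lemma~\ref{lem:embed} then gives
\begin{align}\label{eq:compare}
F(P')\le F(P_{\mK_s})\quad\text{if }\dim\mV'=s,\quad \dim\mV=r_y(P)=s+1,\quad g_{P'}<g_P\text{ on }[0,\infty].
\end{align}

Let $\bL$ be the tridiagonal matrix of order $s+1$ with diagonal entries $3$ and off-diagonal entries $1$. With $\be_i$ the standard basis and $\theta\in[0,\pi/4]$, let $\bL_\theta$ be the compression of $\bL$ to the orthonormal vectors
\[
\be_1,\ \ldots,\ \be_{s-1},\ \cos\theta\,\be_s+\sin\theta\,\be_{s+1}.
\]
It differs from the leading block of $\bL$ only in its last off-diagonal entry $\cos\theta$ and its last diagonal entry $3+\sin2\theta$. For $c>0$ put $P_{c,\theta}=(\R^s,\bL_\theta,\sqrt c\,\be_1)$. As $s\ge2$, these problems are isomorphic to restrictions of $(\R^{s+1},\bL,\sqrt c\,\be_1)$, and $\theta=0$ corresponds to $\mK_s$. Uniqueness of the maximizer gives
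\begin{align}\label{eq:gap}
F(P_{c,\pi/4})<F(P_{c,0}),\qquad c>0 .
\end{align}
We claim that, on the other hand,
\begin{align}\label{eq:lex}
F(P_{c',0})\le F(P_{c,\pi/4}),\qquad 0<c'<c .
\end{align}

Let $\bL_\theta^+$ be the tridiagonal matrix obtained by bordering $\bL_\theta$ with an off-diagonal entry $1$ and a diagonal entry $3$. The restriction of $(\R^{s+1},\bL_\theta^+,\sqrt c\,\be_1)$ to its Krylov space $\mK_s$ is $P_{c,\theta}$. Denote the ridge curves of these two problems by $c\,g_\theta^+$ and $c\,g_\theta$. Put $z=1/(1+\delta)\in[0,1]$, $\bT=(1-z)\bI+z\bL_\theta$ and $\bT^+=(1-z)\bI+z\bL_\theta^+$. By Gershgorin's theorem, both matrices have their spectrum in $[1,6]$. Hence $g_\theta^+\ge1/6$, and the resolvent identity gives $|g_\theta-g_{\theta'}|\le3z|\theta-\theta'|$. Since $|(\bT^{-1})_{1s}|=z^{s-1}\cos\theta/\det\bT$, block inversion gives
\[
g_\theta^+-g_\theta=\frac{z^{2s}\cos^2\theta}{\det\bT\,\det\bT^+}\ge a\,z^{2s},\qquad a:=\tfrac12\,6^{-2s-1}.
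\]
Let $\rho=\log(c/c')>0$. For $0\le i\le N$ set $c_i=ce^{-i\rho/N}$ and $\theta_i=(1-i/N)\pi/4$. Then, for $i<N$,
\[
\frac{c_i}{c_{i+1}}\,g_{\theta_i}^+-g_{\theta_{i+1}}\ge\frac{\rho}{6N}+a\,z^{2s}-\frac{3z}{N}.
\]
The right side is positive for $z<\rho/18$. It is positive for $\rho/18\le z\le1$ as soon as $N>3a^{-1}(18/\rho)^{2s}$. For such $N$, Equation~\eqref{eq:compare} yields $F(P_{c_{i+1},\theta_{i+1}})\le F(P_{c_i,\theta_i})$ for every $i<N$. This proves Equation~\eqref{eq:lex}.

By Equations~\eqref{eq:gap} and~\eqref{eq:lex}, the open intervals $\big(F(P_{c,\pi/4}),F(P_{c,0})\big)$, $c>0$, are nonempty and pairwise disjoint. There are uncountably many of them and each contains a rational number, a contradiction.

Finally, let $F$ be adaptive with maximizers that do not depend on $t$. By Theorem~\ref{thm:criteria} and Lemma~\ref{lem:shift}, its only maximizer is $\mK_s$. By the first part, $F$ is not real-valued.
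\end{proof}

\end{document}
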